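# Sharp moduli of continuity for a self-adaptive golden ratio method for equilibrium problems and variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** The self-adaptive golden ratio method of Yang and Liu solves pseudomonotone equilibrium problems under a Lipschitz-type condition with unknown constants. We determine how far this condition can be weakened at small distances, among moduli of continuity $\omega$ with $\omega(t)/t$ nonincreasing and $\omega(t)/t^\nu$ nondecreasing for some $\nu>0$. For equilibrium problems it cannot be weakened: every non-Lipschitz modulus admits a strongly monotone problem on which the iterates converge to a non-solution. For solvable finite dimensional variational inequalities with pseudomonotone operators of linear growth, the answer depends on the feasible set. On a class of sets containing the whole space, boxes, standard simplices, Euclidean balls and the semidefinite cone, convergence is guaranteed exactly when a certain scalar recursion has no bounded solution. For the modulus $t\exp(\sigma\sqrt{\log(1/t)})$ this means $\sigma^2<8\log(1/\delta)$, where $\delta$ is the averaging weight of the method. Thus log-Lipschitz continuity suffices there, and no Hölder exponent below one does. On a polyhedron with an obtuse corner, only Lipschitz moduli suffice.

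**Keywords** Equilibrium problem · Variational inequality · Golden ratio algorithm · Self-adaptive step size · Modulus of continuity

**Mathematics Subject Classification** 65J15 · 90C33 · 90C25

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:H\times H\to\mathbb R$ be a bifunction. We are concerned with the equilibrium problem [2] of finding $x^*\in C$ with

$$f(x^*,y)\ge 0,\quad \forall y\in C. \tag{1}$$

For $f(x,y)=\langle F(x),y-x\rangle$ this is the variational inequality, whose solution set we denote by $VI(F,C)$.

Malitsky's golden ratio algorithm [3] for variational inequalities was carried over to (1) by Vinh [4]. Yang and Liu [1] studied the iteration

$$x_n=(1-\delta)y_n+\delta x_{n-1},\qquad y_{n+1}=\operatorname*{argmin}_{y\in C}\Big\{\lambda_nf(y_n,y)+\tfrac12\|x_n-y\|^2\Big\} \tag{2}$$

with nonincreasing step sizes computed from the last three iterates. They proved convergence for pseudomonotone bifunctions satisfying a Lipschitz-type condition, and the method does not use the constants of that condition. Related rules appear in [5–7]. The adaptive algorithms in [3, 8, 9] need only local Lipschitz continuity, and [9] gives the sharp range of the averaging weight for constant steps. All these results assume Lipschitz behaviour at small distances.

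Since the constants play no role in the method, one may expect that the condition itself can be dropped. Indeed, Wang, Liu and Yang [10] have analysed a self-adaptive version of Tseng's method for operators that are only uniformly continuous. However, (2) has a feature of its own. For an unconstrained variational inequality it reads

$$y_{n+1}-y_n=-\lambda_nF(y_n)+\delta\lambda_{n-1}F(y_{n-1}).$$

If $\lambda_n\approx\delta\lambda_{n-1}$, the iterate can almost stand still although $F(y_n)$ is far from zero. The step size rule then measures the slope of $F$ over a very short distance. That slope may be large enough to reduce the step size by the factor $\delta$ once more.

In this work we find out exactly when this can go on forever. Moduli are understood as in Definition 2.1. In (ii)–(iv), $H$ is finite dimensional, $F$ is pseudomonotone and of linear growth, and a solution exists.

(i) For equilibrium problems, the Lipschitz-type condition of [1] cannot be relaxed to any non-Lipschitz modulus, even under strong monotonicity (Theorem 3.1).

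(ii) For variational inequalities on *acute* sets (Definition 2.3) with more than one point, a modulus $\omega$ guarantees convergence if and only if every positive solution of $t_{n+1}=\delta^{-n}t_n^2/\omega(t_n)$ is unbounded (Theorem 4.1). For $t\exp(\sigma\sqrt{\log(1/t)})$ the condition is $\sigma^2<8\log(1/\delta)$ (Corollary 4.1).

(iii) On every polyhedron that is not acute, only Lipschitz moduli guarantee convergence (Theorem 4.2).

(iv) On acute sets, the safeguard $\lambda_{n+1}\ge\tau\lambda_n$ with $\delta<\tau<1$ makes continuity of $F$ sufficient. With $\tau<\delta$ it leaves the criterion in (ii) unchanged (Theorems 4.1 and 4.3).

All counterexamples start from $x_0=y_0=y_1$, as the experiments in [1] do, and they exist for every prescribed $\lambda_1$. As far as we know, these are the first sharp regularity thresholds for a self-adaptive golden ratio method.

Section 2 contains definitions and auxiliary lemmas. Section 3 states the algorithm and treats equilibrium problems. Section 4 deals with variational inequalities, and Section 5 gives examples.

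## 2 Preliminaries

We write $P_C$, $T_C(y)$ and $N_C(y)$ for the projection, the tangent cone and the normal cone. The letters $c$, $K$, $L$ denote positive constants that may change from line to line. An operator $F$ is *pseudomonotone* on $C$ if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$ for $x,y\in C$.

The convergence theorems of [1] use the following conditions on $C$.

- (C1) $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$.
- (C1′) $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le-c\|x-y\|^2$.
- (C2) $f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2$.
- (C3) Each $f(x,\cdot)$ is convex and subdifferentiable.
- (C4) Each $f(\cdot,y)$ is sequentially weakly upper semicontinuous.

**Definition 2.1** A *modulus* is a function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(t)/t$ is nonincreasing and $\omega(t)/t^\nu$ is nondecreasing for some $\nu\in(0,1]$. We put $\omega(0)=0$. The modulus is *Lipschitz* if $\omega(t)/t$ is bounded.

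We consider the following relaxation of (C2):

- (C2$_\omega$) $f(x,y)+f(y,z)\ge f(x,z)-L\big(\|x-y\|+\omega(\|x-y\|)\big)\|y-z\|$.

If $\omega$ is Lipschitz, (C2$_\omega$) implies (C2).

Let $\mathcal F(C)$ be the class of continuous pseudomonotone operators $F:C\to H$ with $\|F(y)\|\le K(1+\|y\|)$ and $VI(F,C)\ne\emptyset$. Let $\mathcal F_\omega(C)$ consist of those $F\in\mathcal F(C)$ that satisfy $\|F(x)-F(y)\|\le L\omega(\|x-y\|)$ on each bounded subset of $C$, with $L$ depending on the subset.

**Definition 2.2** Let $\delta\in(0,1)$. A modulus $\omega$ is *$\delta$-collapsing* if the recursion

$$t_{n+1}=\delta^{-n}\,\frac{t_n^2}{\omega(t_n)},\qquad n\ge0, \tag{3}$$

has a bounded solution with $t_0>0$.

**Lemma 2.1**

(a) *If a bounded positive sequence satisfies $s_{n+1}\ge c\,\delta^{-n}s_n^2/\omega(s_n)$ for all large $n$, then $\omega$ is $\delta$-collapsing.*

(b) *If $\omega$ is $\delta$-collapsing and $\varepsilon>0$, then (3) has a positive solution with $t_0\le\varepsilon$ and $t_{n+1}\le\varepsilon t_n$ for all $n$.*

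*Proof* (a) Take $k$ so large that $c\delta^{-k}\ge1$ and the inequality holds from index $k$ on. Since $t^2/\omega(t)$ is increasing, the solution of (3) with $t_0=s_k$ satisfies $t_n\le s_{n+k}$ by induction.

(b) The function $\varphi(t)=t/\omega(t)$ is positive and nondecreasing. Let $\{s_n\}$ be a bounded solution of (3), and put $q_n=s_{n+1}/s_n=\delta^{-n}\varphi(s_n)$. If $q_n\ge1$, then $q_{n+1}\ge q_n/\delta$, and repeating this gives $s_n\to\infty$. Hence $\varphi(s_n)<\delta^n$ for all $n$, and so $s_n\to0$. The solution with $t_0=s_k$ satisfies $t_n\le s_{n+k}$. Therefore $t_{n+1}/t_n\le\delta^{-n}\varphi(s_{n+k})\le\delta^k$. Now take $k$ large. □

For $\sigma>0$ define

$$\omega_\sigma(t)=t\exp\Big(\sigma\sqrt{\sigma^2+\log^+(1/t)}\Big).$$

This is a modulus with $\nu=1/2$. On $(0,1]$ it differs from $t\exp(\sigma\sqrt{\log(1/t)})$ by a factor of at most $e^{\sigma^2}$.

**Lemma 2.2** *The modulus $\omega_\sigma$ is $\delta$-collapsing if and only if $\sigma^2\ge8\log(1/\delta)$.*

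*Proof* Put $b=\log(1/\delta)$ and $u_n=\log(1/t_n)$. When $u_n\ge0$, (3) becomes

$$u_{n+1}=u_n+\sigma\sqrt{\sigma^2+u_n}-bn. \tag{4}$$

Let $\sigma^2\ge8b$ and $u_0=b/2$. If $u_n\ge\frac b2(n+1)^2$, then

$$u_{n+1}\ge\tfrac b2(n+1)^2+2b(n+1)-bn\ge\tfrac b2(n+2)^2 .$$

Hence $t_n\le1$ for all $n$.

Conversely, let $\omega_\sigma$ be $\delta$-collapsing. By Lemma 2.1(b), (4) has a nonnegative solution. Since $\sqrt{\sigma^2+u_{n+1}}\le\sqrt{\sigma^2+u_n}+\sigma/2$, the number $q=\limsup_n\sqrt{u_n}/n$ is finite. For each $\varepsilon>0$ and all large $n$, we have $u_{n+1}-u_n\le(\sigma(q+\varepsilon)-b)n$. Summing, dividing by $n^2$ and letting $\varepsilon\to0$, we obtain $2q^2-\sigma q+b\le0$. This forces $\sigma^2\ge8b$. □

**Definition 2.3** Let $H$ be finite dimensional. The set $C$ is *acute* if the following holds. Suppose that $z_k,z_k',q_k\in C$, $v_k\in N_C(z_k)$, $v_k'\in N_C(z_k')$ and $s_k>0$ satisfy

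$$z_k\to z,\quad s_k\to0,\quad v_k\to v,\quad v_k'\to v',\quad \frac{z_k'-z_k}{s_k}\to0,\quad \frac{q_k-z_k}{s_k}\to v-v'.$$

Then $v'-v\in N_C(z)$.

For a polyhedron this reduces to the condition

$$T_C(y)\cap\operatorname{span}N_C(y)\subseteq-N_C(y),\quad\forall y\in C. \tag{5}$$

The left side is the tangent cone with its lineality space factored out. Condition (5) says that no two of its vectors form an obtuse angle. A point at which (5) fails is called an *obtuse corner*.

**Lemma 2.3** *Let $C$ be a polyhedron in a finite dimensional space.*

(a) *$C$ is acute if and only if (5) holds.*

(b) *If $\bar y$ is an obtuse corner and $\beta\in(0,1)$, there are a unit vector $w$, a vector $v\perp w$ and $\ell>0$ such that $\bar y+[0,\ell]w\subseteq C$ and, for $s\ge0$,*

$$v-sw\in N_C(\bar y)\iff s\le\beta .$$

*Proof* (a) Let $C$ be acute, and let $w=v-v'\in T_C(y)$ with $v,v'\in N_C(y)$. Taking $z_k=z_k'=y$ and $q_k=y+s_kw$ gives $-w\in N_C(y)$. Thus (5) holds.

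Conversely, assume (5) and take sequences as in Definition 2.3. Describe $C$ by finitely many linear inequalities. Along a subsequence, the sets of constraints active at $z_k$ and at $z_k'$ are constant. The face on which all of these constraints are active contains $z$. By Hoffman's error bound [12], it contains points $z_k''$ with $\|z_k''-z_k\|\le K\|z_k'-z_k\|=o(s_k)$.

Along a further subsequence, $T=T_C(z_k'')$ and $N=N_C(z_k'')$ are constant. Then $v,v'\in N\subseteq N_C(z)$ and $v-v'=\lim(q_k-z_k'')/s_k\in T$. Now (5) gives $v'-v\in N\subseteq N_C(z)$.

(b) Put $N=N_C(\bar y)$ and $S=\operatorname{span}N$. The polyhedral cone $T_C(\bar y)\cap S$ is pointed, and $N$ is its polar in $S$. Since (5) fails, one of its unit extreme vectors $w$ satisfies $-w\notin N$. Extreme rays of a polyhedral cone are exposed. Hence some $v\in S$ has $\langle v,w\rangle=0$ and $\langle v,w'\rangle<0$ for all other unit extreme vectors $w'$.

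It follows that $v-sw\in N$ for small $s\ge0$. Since $-w\notin N$, this fails for large $s$. The admissible $s\ge0$ therefore form an interval $[0,s_*]$ with $0<s_*<\infty$. Multiply $v$ by $\beta/s_*$. The number $\ell$ exists because $w\in T_C(\bar y)$ and $C$ is polyhedral. □

Our counterexamples are built from scalar functions. We call $h:\mathbb R\to\mathbb R$ *$\omega$-admissible* if it is continuous with $h(0)=1$, it is piecewise affine with finitely many break points outside each neighbourhood of $0$, and

$$c\le h'(s)\le K\big(1+\omega(|s|)/|s|\big)\quad\text{for almost all }s.$$

**Lemma 2.4** *Let $h$ be $\omega$-admissible, $\bar y,v\in H$ and $\|w\|=1$. Let $\Pi$ be the orthogonal projection onto $w^\perp$. Then*

$$F(y)=h(\langle w,y-\bar y\rangle)\,w+\Pi(y-\bar y)-v \tag{6}$$

*is the gradient of a strongly convex function, is sequentially weakly continuous, and satisfies*

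$$\|F(x)-F(y)\|\le L\big(\|x-y\|+\omega(\|x-y\|)\big),\quad\forall x,y\in H. \tag{7}$$

*In particular, $F\in\mathcal F_\omega(C)$ for every nonempty closed convex set $C$.*

*Proof* The first two properties follow from the continuity of $h$ and $h'\ge c$. Since $\omega(s)/s$ is nonincreasing, the integral of $\omega(|s|)/|s|$ over an interval of length $t$ is at most

$$2\int_0^t\frac{\omega(s)}s\,ds\le2\int_0^t\Big(\frac st\Big)^{\nu}\frac{\omega(t)}s\,ds=\frac{2\omega(t)}\nu .$$

This gives (7). Moreover, $\omega(t)\le\omega(1)(1+t)$, and $t\le K\omega(t)$ on bounded intervals. Finally, the minimizer over $C$ of the potential of $F$ solves the variational inequality. □

## 3 Algorithm and its convergence

We write the method of [1] with a single step size parameter $\kappa$. Throughout, $\Delta_n=y_{n+1}-y_n$.

**Algorithm 3.1**

(Step 0) Fix $\delta\in(0,1)$, $\kappa>0$, $\lambda_1>0$ and $x_0,y_0,y_1\in C$. Set $n=1$.

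(Step 1) Compute $x_n$ and $y_{n+1}$ from (2).

(Step 2) Put $D_n=f(y_{n-1},y_{n+1})-f(y_{n-1},y_n)-f(y_n,y_{n+1})$ and

$$\hat\lambda_n=\begin{cases}\kappa\big(\|\Delta_{n-1}\|^2+\|\Delta_n\|^2\big)/D_n,&D_n>0,\\+\infty,&\text{otherwise.}\end{cases}$$

Set $\lambda_{n+1}=\min\{\lambda_n,\hat\lambda_n\}$, increase $n$ by one and go to Step 1.

We omit the exact stopping test of [1], which can be met only at a solution. It is never met in our counterexamples.

**Remark 3.1** In [1], $\kappa=\alpha\mu\theta/(4\delta)$, where $\alpha,\mu\in(0,1)$, $\theta\in(0,1]$ and $\delta^2+\delta>1-\alpha+\alpha/(2-\theta)$. The right side is at least $1/(2-\theta)$, and $4\delta\kappa<\theta$. Hence every choice allowed in [1] satisfies

$$\delta(1+\delta)(2-4\delta\kappa)>1. \tag{8}$$

Our convergence results assume (8). Our counterexamples work for all $\delta\in(0,1)$ and $\kappa>0$.

**Remark 3.2** Replacing $f$ by $mf$ and $\lambda_1$ by $\lambda_1/m$, with $m>0$, leaves $\{x_n\}$ and $\{y_n\}$ unchanged. So a counterexample for one value of $\lambda_1$ gives one for every value.

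In the constructions below, $o(1)$ denotes a quantity that tends to zero as the parameter $\varepsilon\to0$, uniformly in all indices. At the end, $\varepsilon$ is fixed at a sufficiently small value.

**Lemma 3.1** *Let $\omega$ be a non-Lipschitz modulus, $\beta\in(1-\delta,1)$ and $\ell>0$. There are an $\omega$-admissible $h$ and $\lambda_1>0$ with the following property. Run Algorithm 3.1 with $f(x,y)=h(x)(y-x)$ on $[0,\infty)$ from $x_0=y_0=y_1=\ell$. Then $x_n,y_n\in[0,\ell]$, both sequences tend to $0$, and*

$$z_n:=x_n-\lambda_nh(y_n)\ge-\beta\lambda_n,\quad\forall n\ge1. \tag{9}$$

*Proof* Since $\omega(t)/t\to\infty$ as $t\to0$, we can choose $t_j>0$, $j\ge1$, with

$$t_1\le\varepsilon,\qquad t_{j+1}\le\varepsilon t_j,\qquad \omega(t_j)/t_j\ge\delta^{-2j}.$$

Define

$$X_1=\delta\ell,\qquad X_{j+1}=\delta^2X_j+\delta(1-\delta)t_j,\qquad \Lambda_j=X_j-t_j .$$

Then $X_j$ and $\Lambda_j$ both equal $\ell\delta^{2j-1}(1+o(1))$, and $t_j/\Lambda_j=o(1)$. Set

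$$h(0)=1,\qquad h(t_j)=1+\frac{2\kappa t_j}{\Lambda_{j+1}}=1+o(1),\qquad h(\ell)=\frac{\ell}{\Lambda_1}=\frac1\delta+o(1).$$

Interpolate linearly, and use slope $1$ outside $[0,\ell]$. With $A=2\kappa/(\ell\delta)$, the slope on $[t_{j+1},t_j]$ is $A\delta^{-2j}(1+o(1))$. This is at least $A/2$, and at most $2A\omega(s)/s$ for $s$ in that interval. The slope on $[t_1,\ell]$ is positive. Thus $h$ is $\omega$-admissible.

Take $\lambda_1=\Lambda_1$. The algorithm has $y_{n+1}=\max\{z_n,0\}$ and $D_n=(h(y_{n-1})-h(y_n))\Delta_n$. We show by induction that

$$y_{2j}=0,\qquad x_{2j}=X_j,\qquad\lambda_{2j}=\Lambda_j. \tag{10}$$

For $j=1$ this follows from $x_1=\ell$, $z_1=0$ and $D_1=0$. Assume (10) up to the index $j$. Then $y_{2j+1}=z_{2j}=t_j$. If $j=1$, we have

$$\hat\lambda_2\ge\frac{\kappa\ell^2}{(h(\ell)-1)t_1}>\Lambda_1 .$$

If $j\ge2$, then $y_{2j-1}=t_{j-1}$, and

$$\hat\lambda_{2j}=\Lambda_j\,\frac{t_{j-1}^2+t_j^2}{2t_{j-1}t_j}\ge\Lambda_j .$$

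In both cases $\lambda_{2j+1}=\Lambda_j$. Next,

$$x_{2j+1}=\delta\Lambda_j+t_j,\qquad z_{2j+1}=-(1-\delta+o(1))\Lambda_j\in(-\beta\Lambda_j,0).$$

Hence $y_{2j+2}=0$ and $x_{2j+2}=\delta x_{2j+1}=X_{j+1}$. Finally, $D_{2j+1}=2\kappa t_j^2/\Lambda_{j+1}$, so $\hat\lambda_{2j+1}=\Lambda_{j+1}<\Lambda_j$. This proves (10) for $j+1$. The formulas obtained along the way give (9) and the other assertions. □

**Theorem 3.1** *Let $C$ have more than one point, let $\omega$ be a non-Lipschitz modulus, and let $\lambda_1>0$. There is a strongly monotone bifunction satisfying* (C1), (C1′), (C2$_\omega$), (C3) *and* (C4) *such that (1) has a unique solution, but Algorithm 3.1, started from suitable $x_0=y_0=y_1$, converges in norm to a different point.*

*Proof* Choose $\bar y$, a unit vector $w$ and $\ell>0$ with $\bar y+[-\ell,\ell]w\subseteq C$. Fix $\beta\in(1-\delta,1)$, take $h$ from Lemma 3.1, and define $F$ by (6) with $v=0$. Put

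$$g(y)=\beta\max\{0,-\langle w,y-\bar y\rangle\},\qquad f(x,y)=\langle F(x),y-x\rangle+g(y)-g(x).$$

Since $F$ is strongly monotone, $f(x,y)+f(y,x)\le-c\|x-y\|^2$. This gives (C1) and (C1′), and (C3) is clear. The function $f(\cdot,y)$ is a sequentially weakly continuous function minus $\|\Pi(\cdot-\bar y)\|^2$, which gives (C4). The identity

$$f(x,z)-f(x,y)-f(y,z)=\langle F(x)-F(y),z-y\rangle \tag{11}$$

and (7) give (C2$_\omega$). The unique solution of (1) is the minimizer over $C$ of $g$ plus the potential of $F$. It differs from $\bar y$, because $f(\bar y,\bar y-\ell w)=-(1-\beta)\ell<0$.

Identify $\bar y+sw$ with $s$, and start as in Lemma 3.1. Suppose that the two runs agree up to $x_n$, $y_n$, $\lambda_n$. The minimizer over $H$ of $\lambda_nf(y_n,\cdot)+\frac12\|x_n-\cdot\|^2$ lies on the line $\bar y+\mathbb Rw$. Its coordinate minimizes

$$\lambda_n\beta\max\{0,-s\}+\tfrac12(s-z_n)^2,$$

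so by (9) it equals $\max\{z_n,0\}$. This point lies in $C$, and it is therefore $y_{n+1}$. By (11), the next step sizes agree as well. Hence $x_n,y_n\to\bar y$. Remark 3.2 allows any value of $\lambda_1$. □

Thus Theorems 3.1 and 3.2 of [1] become false if (C2) is replaced by (C2$_\omega$) for any non-Lipschitz modulus, even on the real line.

## 4 The case of variational inequalities

We now take $f(x,y)=\langle F(x),y-x\rangle$ and write $F_n=F(y_n)$. We also allow a lower bound on the ratio of consecutive step sizes.

**Algorithm 4.1** Fix $\tau\in[0,1)$. Run Algorithm 3.1 with

$$y_{n+1}=P_C(x_n-\lambda_nF_n),\qquad D_n=\langle F_{n-1}-F_n,\Delta_n\rangle,\qquad\lambda_{n+1}=\max\big\{\tau\lambda_n,\min\{\lambda_n,\hat\lambda_n\}\big\}.$$

For $\tau=0$ this is Algorithm 4.1 of [1]. We say that the algorithm is *reliable* on a class of operators if, for each $F$ in the class, each $\lambda_1>0$ and all $x_0,y_0,y_1\in C$, the sequences $\{x_n\}$ and $\{y_n\}$ converge to a point of $VI(F,C)$.

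Put $d_n=y_{n+1}-x_n$ for $n\ge0$. Since $x_n\in C$, for $n\ge1$ we have

$$y_n-x_n=\delta d_{n-1},\qquad d_n=\Delta_n+\delta d_{n-1},\qquad x_{n+1}-x_n=(1-\delta)d_n, \tag{12}$$

$$\|d_n\|\le\lambda_n\|F_n\|,\qquad -d_n/\lambda_n-F_n\in N_C(y_{n+1}). \tag{13}$$

The next lemma adapts the energy estimates of [1, 3], and an energy containing $\|d_{n-1}\|^2$ is also used in [9]. Here the step sizes are allowed to tend to zero.

**Lemma 4.1** *Assume (8), and let $F\in\mathcal F(C)$. Then $d_n\to0$, $\Delta_n\to0$, and $\lim_n\|x_n-u\|$ exists for every $u\in VI(F,C)$.*

*Proof* Let $n\ge2$ and $\rho_n=\lambda_n/\lambda_{n-1}$. Pseudomonotonicity gives $\langle F_n,y_n-u\rangle\ge0$. Using this and the inclusion in (13) at the indices $n$ and $n-1$, we get

$$\langle d_n,y_{n+1}-u\rangle\le-\lambda_n\langle F_n,\Delta_n\rangle=\lambda_nD_n-\lambda_n\langle F_{n-1},\Delta_n\rangle\le\lambda_nD_n+\rho_n\langle d_{n-1},\Delta_n\rangle .$$

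By (12),

$$2\langle d_n,y_{n+1}-u\rangle=\frac{\|x_{n+1}-u\|^2-\|x_n-u\|^2}{1-\delta}+(1+\delta)\|d_n\|^2 .$$

Put $V_n=\|x_n-u\|^2/(1-\delta)+2\kappa\|\Delta_{n-1}\|^2$. Substituting $\delta d_{n-1}=d_n-\Delta_n$, we obtain $V_{n+1}\le V_n-Q_n+E_n$, where

$$Q_n=(1+\delta)\|d_n\|^2-\frac2\delta\langle d_n,\Delta_n\rangle+\Big(\frac2\delta-4\kappa\Big)\|\Delta_n\|^2,$$

$$E_n=2(\rho_n-1)\langle d_{n-1},\Delta_n\rangle+2\Big(\lambda_nD_n-\kappa\big(\|\Delta_{n-1}\|^2+\|\Delta_n\|^2\big)\Big).$$

By (8) the quadratic form $Q_n$ is positive definite. Thus $Q_n\ge2\gamma(\|d_n\|^2+\|\Delta_n\|^2)$ for some $\gamma>0$.

We now bound $E_n$. By (13), $(1-\rho_n)\|d_{n-1}\|\le(\lambda_{n-1}-\lambda_n)\|F_{n-1}\|$. Moreover, either $\lambda_{n+1}\le\hat\lambda_n$ or $\lambda_{n+1}=\tau\lambda_n$. In both cases

$$\lambda_nD_n-\kappa\big(\|\Delta_{n-1}\|^2+\|\Delta_n\|^2\big)\le\frac{\lambda_n-\lambda_{n+1}}{1-\tau}\,|D_n| .$$

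With the summable sequence $e_n=\lambda_{n-1}-\lambda_{n+1}\ge0$, it follows that

$$E_n\le Ke_n(\|F_{n-1}\|+\|F_n\|)\|\Delta_n\|\le\gamma\|\Delta_n\|^2+Ke_n^2(\|F_{n-1}\|+\|F_n\|)^2 .$$

Let $W_n=V_n+\gamma\|d_{n-1}\|^2$. By (12), both $\|y_n-u\|^2$ and $\|y_{n-1}-u\|^2$ are at most $KW_n$. The linear growth of $F$ now gives

$$W_{n+1}\le(1+Ke_n^2)W_n-\gamma\|d_n\|^2+Ke_n^2 .$$

Hence $\{W_n\}$ converges and $\sum_n\|d_n\|^2<\infty$. Then $\Delta_n\to0$ by (12), and so $\|x_n-u\|$ converges. □

We call an index $n$ a *cut* if $\lambda_{n+1}<\lambda_n$, and we put $g_n=\|F_n-F_{n-1}\|$. At a cut we have $\hat\lambda_n<\lambda_n$, and therefore

$$\Delta_{n-1}\ne0,\qquad\Delta_n\neq0,\qquad\kappa\big(\|\Delta_{n-1}\|^2+\|\Delta_n\|^2\big)\le\lambda_ng_n\|\Delta_n\|,\qquad\|\Delta_n\|\le\lambda_ng_n/\kappa. \tag{14}$$

The following lemma describes every run that fails.

**Lemma 4.2** *Let $H$ be finite dimensional, assume (8), and let $F\in\mathcal F(C)$. Suppose that $\{y_n\}$ does not converge to a solution.*

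(a) *Then $\lambda_n\to0$ and $g_n\to0$.*

(b) *If $C$ is acute, every sufficiently large index is a cut, and*

$$\lambda_n\le K\delta^n\prod_{k=1}^n(1+Kg_k). \tag{15}$$

*In particular, $\limsup_n\lambda_n^{1/n}\le\delta$.*

*Proof* (a) By Lemma 4.1, the iterates are bounded and $x_n-y_n\to0$. Since $\Delta_n\to0$ and $F$ is uniformly continuous on bounded subsets of $C$, we have $g_n\to0$. If a cluster point of $\{y_n\}$ were a solution, Lemma 4.1 would give convergence to it. Hence no cluster point is a solution, and there is $r>0$ with $\|y_n-P_C(y_n-F_n)\|\ge r$ for large $n$.

For $y\in C$ and $z\in H$, the function $\lambda\mapsto\|y-P_C(y-\lambda z)\|$ is nondecreasing, and its quotient by $\lambda$ is nonincreasing [11]. Together with the nonexpansiveness of $P_C$, this gives

$$r\min\{1,\lambda_n\}\le\|y_n-P_C(y_n-\lambda_nF_n)\|\le\|\Delta_n\|+\delta\|d_{n-1}\| \tag{16}$$

for large $n$. The right side tends to zero, so $\lambda_n\to0$.

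(b) By (a) there are infinitely many cuts. Suppose that there are also infinitely many other indices. Then infinitely many cuts $n$ satisfy $\lambda_{n-1}=\lambda_n$. By (13), along a subsequence of these cuts we may assume

$$y_n\to z,\qquad -d_{n-1}/\lambda_n\to p .$$

By (14), $\Delta_n/\lambda_n\to0$, so (12) gives $-d_n/\lambda_n\to\delta p$. The normal vectors that (13) provides at $y_n$ and $y_{n+1}$ therefore converge to

$$v=p-F(z),\qquad v'=\delta p-F(z),$$

respectively. Apply Definition 2.3 to the points $y_n$, $y_{n+1}$, $x_{n-1}$ with the scale $\lambda_n/(1-\delta)$. This is possible because

$$\frac{x_{n-1}-y_n}{\lambda_n/(1-\delta)}\to(1-\delta)p=v-v' .$$

We obtain $-p\in N_C(z)$. Since also $v\in N_C(z)$, we get $-F(z)=v-p\in N_C(z)$. So the cluster point $z$ is a solution, which is a contradiction.

Thus all large $n$ are cuts. From (14), (16) and $g_n\to0$ we get $\lambda_n\le2\delta\|d_{n-1}\|/r$ for large $n$. Consequently,

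$$\|d_n\|\le\delta\|d_{n-1}\|+\lambda_ng_n/\kappa\le\delta(1+Kg_n)\|d_{n-1}\| .$$

Iterating this inequality gives (15). □

Next we construct a failing run on the real line, where no constraint is active.

**Lemma 4.3** *Let $\omega$ be $\delta$-collapsing, $0\le\tau<\delta$ and $\ell>0$. There are an $\omega$-admissible $h$, a step size $\lambda_1>0$ and a starting point $x_0=y_0=y_1$ for which Algorithm 4.1, with $F=h$ and $C=\mathbb R$, stays in $[-\ell,\ell]$ and converges to $0$.*

*Proof* We prescribe the iterates, the step sizes and the values $h_n=h(y_n)$, and then verify that the algorithm produces them.

*The indices $n\ge3$.* Take $\{t_n\}$ from Lemma 2.1(b), and put $r_n=t_{n-3}$. Then

$$r_3\le\varepsilon,\qquad r_{n+1}\le\varepsilon r_n,\qquad\omega(r_{n+1})\le\varepsilon^\nu\omega(r_n),\qquad r_n^2/r_{n+1}=\delta^{n-3}\omega(r_n).$$

For $n\ge3$ define

$$\Delta_n=(-1)^{n+1}r_n,\qquad y_n=-\sum_{k\ge n}\Delta_k=(-1)^nr_n(1+o(1)).$$

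Note that $|y_n|\le r_n$. For $n\ge2$ define

$$p_n=\delta^n\Big(\ell+\sum_{k>n}\delta^{-k}\Delta_k\Big)=\ell\delta^n(1+o(1)).$$

For $n\ge3$ these numbers satisfy

$$\delta p_{n-1}=p_n+\Delta_n. \tag{17}$$

With $A=\kappa/(\ell\delta^5)$, put

$$a_k=\frac{\kappa(r_{k-1}^2+r_k^2)}{p_{k+1}r_k}=A\,\omega(r_{k-1})(1+o(1)),\qquad k\ge4 .$$

Since $\sum_ka_k=o(1)$, the contraction principle in the space of bounded sequences gives a solution of

$$h_n=1+\sum_{k>n}(-1)^{k+1}a_kh_{k+1},\qquad n\ge3 .$$

It satisfies $h_n=1+o(1)$. The first term of the sum dominates the others, so

$$h_n-1=(-1)^nA\,\omega(r_n)(1+o(1)). \tag{18}$$

Set $\lambda_n=p_n/h_n$ for $n\ge3$. Then $\lambda_{n+1}/\lambda_n=\delta+o(1)\in(\tau,1)$. For $n\ge4$ we have $(h_{n-1}-h_n)\Delta_n=a_nr_nh_{n+1}$, which is the same as

$$(h_{n-1}-h_n)\Delta_n=\kappa(\Delta_{n-1}^2+\Delta_n^2)/\lambda_{n+1}. \tag{19}$$

*The first two indices.* Set $\lambda_1=\lambda_2=\lambda_3$ and $h_2=p_2/\lambda_3=\delta^{-1}+o(1)$. Define $r_2>0$ by

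$$\kappa(r_2^2+r_3^2)=\lambda_4(h_2-h_3)r_3 .$$

The factor $\lambda_4(h_2-h_3)$ tends to a positive constant as $\varepsilon\to0$. Hence $r_2$ exists, $r_2=o(1)$ and $r_3/r_2=o(1)$. Put

$$\Delta_2=-r_2,\qquad y_2=y_3+r_2,\qquad p_1=\frac{p_2+\Delta_2}\delta,\qquad y_1=y_2+p_1,\qquad h_1=\frac{p_1}{\lambda_1}.$$

Then (19) holds also for $n=3$, and (17) holds also for $n=2$. Furthermore, $y_1=\delta\ell+o(1)$ and $h_1=\delta^{-2}+o(1)$.

*The function $h$.* For small $\varepsilon$,

$$-\ell<y_3<y_5<\dots<0<\dots<y_6<y_4<y_2<y_1<\ell .$$

By (18), the values $h_n$ are ordered in the same way around $1$. Let $h(0)=1$ and $h(y_n)=h_n$. Interpolate linearly, and use slope $1$ outside $[y_3,y_1]$.

For $n\ge3$, the slope between $y_{n+2}$ and $y_n$ is $(1+o(1))A\omega(r_n)/r_n$. This is at least $A\omega(r_3)/(2r_3)$. It is at most $2A\omega(|s|)/|s|$ for $s$ in that interval, since $|s|\le r_n$ there. The four remaining pieces have positive slopes. Thus $h$ is $\omega$-admissible.

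*Verification.* Start from $x_0=y_0=y_1$, so that $x_1=y_1=y_2+p_1$. If $x_{n-1}=y_n+p_{n-1}$, then (17) gives

$$x_n=y_n+\delta p_{n-1}=y_{n+1}+p_n .$$

Since $p_n=\lambda_nh_n$, we have $y_{n+1}=x_n-\lambda_nh(y_n)$ for all $n\ge1$. Moreover, $D_1=0$ and $D_2=-(h_1-h_2)r_2<0$, which agrees with $\lambda_1=\lambda_2=\lambda_3$. For $n\ge3$, (19) gives $\hat\lambda_n=\lambda_{n+1}\in(\tau\lambda_n,\lambda_n)$. So the algorithm generates exactly these sequences, and $x_n,y_n\to0$. □

**Theorem 4.1** *Let $H$ be finite dimensional, and let $C$ be an acute set with more than one point. Assume (8) and $0\le\tau<\delta$. Then Algorithm 4.1 is reliable on $\mathcal F_\omega(C)$ if and only if the modulus $\omega$ is not $\delta$-collapsing.*

*If $\omega$ is $\delta$-collapsing, then for every $\lambda_1>0$ there is a counterexample in which $F$ is the gradient of a strongly convex function, $x_0=y_0=y_1$, and the iterates converge to a non-solution. This part holds in every Hilbert space and for every closed convex $C$ with more than one point.*

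*Proof* Let $\omega$ be $\delta$-collapsing. Choose $\bar y$, a unit vector $w$ and $\ell>0$ with $\bar y+[-\ell,\ell]w\subseteq C$. Take $h$ from Lemma 4.3, and define $F$ by (6) with $v=0$. By Lemma 2.4, $F\in\mathcal F_\omega(C)$.

On the segment, Algorithm 4.1 reproduces the scalar run, because every point to be projected already lies in $C$. Hence the iterates converge to $\bar y$. But $\langle F(\bar y),-\ell w\rangle=-\ell<0$, so $\bar y\notin VI(F,C)$. Remark 3.2 allows any value of $\lambda_1$.

Conversely, suppose that the algorithm fails for some $F\in\mathcal F_\omega(C)$. By Lemma 4.1 the iterates are bounded and $x_n-y_n\to0$, so Lemma 4.2 applies. Put $s_n=\|\Delta_n\|$. For large $n$, Lemma 4.2(b) and (14) give $0<s_n\le K\lambda_n$, and hence

$$g_{n+1}\le L\omega(s_n)\le Ks_n^\nu\le K\lambda_n^\nu .$$

Since $\limsup_n\lambda_n^{1/n}\le\delta<1$, the series $\sum_ng_n$ converges. Now (15) improves to $\lambda_n\le K\delta^n$. Applying (14) at the index $n+1$, we obtain

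$$\kappa s_n^2\le\lambda_{n+1}g_{n+1}s_{n+1}\le K\delta^n\omega(s_n)s_{n+1}$$

for all large $n$. By Lemma 2.1(a), $\omega$ is $\delta$-collapsing. □

Combining Theorem 4.1 with Lemma 2.2 gives an explicit threshold. It does not depend on $\kappa$, on $\lambda_1$ or on the dimension.

**Corollary 4.1** *Under the assumptions of the first part of Theorem 4.1, Algorithm 4.1 is reliable on $\mathcal F_{\omega_\sigma}(C)$ if and only if*

$$\sigma<\sqrt{8\log(1/\delta)} .$$

On polyhedra with an obtuse corner there is no such room.

**Theorem 4.2** *Let $H$ be finite dimensional, and let $C$ be a polyhedron that is not acute. Assume (8) and $\tau=0$. Then Algorithm 4.1 is reliable on $\mathcal F_\omega(C)$ if and only if $\omega$ is Lipschitz. For non-Lipschitz $\omega$ there are counterexamples of the kind described in Theorem 4.1.*

*Proof* Let $\omega$ be Lipschitz and $F\in\mathcal F_\omega(C)$. The iterates are bounded by Lemma 4.1, so $D_n\le L\|\Delta_{n-1}\|\|\Delta_n\|$ and $\hat\lambda_n\ge2\kappa/L$. The step sizes thus stay away from zero, and Lemma 4.2(a) gives convergence to a solution.

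Now let $\omega$ be non-Lipschitz, and fix $\beta\in(1-\delta,1)$. Take $\bar y,w,v,\ell$ from Lemma 2.3(b) and $h$ from Lemma 3.1, and define $F$ by (6). Identify $\bar y+sw$ with $s$, and start as in Lemma 3.1. As long as the two runs agree, the point to be projected is

$$\bar y+z_nw+\lambda_nv .$$

If $0\le z_n\le\ell$, its projection is $\bar y+z_nw$. Indeed, $v\in N_C(\bar y)$ and $v\perp w$, so $v\in N_C(\bar y+z_nw)$. If $z_n<0$, then (9) gives $z_nw+\lambda_nv\in N_C(\bar y)$, and the projection is $\bar y$.

The values $D_n$ also agree with those of the scalar run. So the two runs coincide, and the iterates converge to $\bar y$. Since $-F(\bar y)=v-w\notin N_C(\bar y)$, this point is not a solution. Remark 3.2 again allows any value of $\lambda_1$. □

Lemma 4.2 also shows how to remove the obstruction on acute sets.

**Theorem 4.3** *Let $H$ be finite dimensional and $C$ acute. Assume (8) and $\delta<\tau<1$. Then Algorithm 4.1 is reliable on the whole class $\mathcal F(C)$.*

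*Proof* The safeguard gives $\lambda_n\ge\tau^{n-1}\lambda_1$. A failing run would satisfy $\limsup_n\lambda_n^{1/n}\le\delta<\tau$ by Lemma 4.2(b), which is impossible. □

## 5 Examples

**Example 5.1** (Acute sets) We use the notation of Definition 2.3 and put $w=v-v'$. In all cases $v,v'\in N_C(z)$. Passing to the limit in $\langle v_k,q_k-z_k\rangle/s_k\le0$ gives $\langle v,w\rangle\le0$.

(a) *Sets whose normal cones are rays or $\{0\}$*, such as the whole space, Euclidean balls and convex bodies with $C^1$ boundary. If $v=0$, then $-w=v'\in N_C(z)$. Otherwise $w$ is a multiple of $v$, and the multiple is nonpositive because $\langle v,w\rangle\le0$.

(b) *Boxes, orthants and standard simplices.* Each has the form $\{y\in M:\langle a_i,y\rangle\le b_i\}$, where $M$ is an affine subspace, the $a_i$ are parallel to $M$, and $\langle a_i,a_j\rangle\le0$ for $i\ne j$. A vector $\xi$ in the left side of (5) is a linear combination of active $a_i$. Write $\xi=\xi_+-\xi_-$, where $\xi_\pm$ are nonnegative combinations of disjoint sets of active $a_i$. Then

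$$\|\xi_+\|^2=\langle\xi_+,\xi\rangle+\langle\xi_+,\xi_-\rangle\le0 .$$

So $-\xi=\xi_-$ is a normal vector, and (5) holds.

(c) *The cone of positive semidefinite matrices.* Here $v_kz_k=0$ and $v_k'z_k'=0$. For a vector $\xi$, put $\eta_k=(v_k-v_k')\xi$, so that $\eta_k\to w\xi$. Then $z_k\eta_k=(z_k'-z_k)v_k'\xi=o(s_k)$. Hence

$$\xi^Tw^3\xi=\lim_k\eta_k^T(q_k-z_k)\eta_k/s_k\ge0 .$$

Thus $w$ is positive semidefinite. Since also $wz=0$, we have $-w\in N_C(z)$.

(d) *Finite products of acute sets*, since Definition 2.3 can be checked factor by factor.

In particular, all feasible sets in the experiments of [1] are acute.

**Example 5.2** (Obtuse corners) A polygon in $\mathbb R^2$ violates (5) exactly when one of its interior angles is obtuse. The unit ball of the $\ell_1$ norm in $\mathbb R^3$ violates it at $(\frac12,\frac12,0)$, where the vectors $(-1,-1,\pm2)$ lie in the left side of (5) and have negative inner product. Theorem 4.2 applies to these sets.

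**Example 5.3** (Moduli) Let $C$ be acute with more than one point, assume (8), and let $\tau=0$.

For all $p,\sigma>0$ we have $t(1+\log^+(1/t))^p\le K\omega_\sigma(t)$. So the method is reliable for the operators in $\mathcal F(C)$ that are log-Lipschitz, with any power of the logarithm.

On the other hand, $\omega_\sigma(t)\le Kt^\nu$ on bounded intervals for every $\nu<1$. Hence a single operator, Hölder continuous on bounded sets with every exponent below one, makes the method converge to a non-solution.

For the weights $\delta=0.62$ and $\delta=0.53$ used in [1], the critical values of $\sigma$ are approximately $1.96$ and $2.25$.

## 6 Conclusions

We have determined which moduli of continuity can replace the Lipschitz assumption in the method of Yang and Liu. For equilibrium problems, and for variational inequalities on polyhedra with an obtuse corner, no non-Lipschitz modulus can. On acute sets in finite dimension, for solvable pseudomonotone problems of linear growth, the admissible moduli are characterized by the recursion (3). The critical modulus in the family $\omega_\sigma$ is equivalent to $t\exp\sqrt{8\log(1/\delta)\log(1/t)}$, and it already fails. Under the same assumptions, the safeguard $\lambda_{n+1}\ge\tau\lambda_n$ with $\delta<\tau<1$ makes continuity sufficient.

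The counterexamples are worst-case constructions in exact arithmetic, and we make no claim about typical instances. The positive results in infinite dimension, the classification of sets that are neither acute nor polyhedral, and the borderline safeguard $\tau=\delta$ are not treated here.
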